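# Subgradient Projections in Geodesic Spaces with Lower Bounded Curvatures: Finite Termination, and Failure of Convergence in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Yao proved that the cyclic subgradient projection algorithm converges on finite-dimensional complete Riemannian manifolds with curvature bounded from below, and expected their approach to extend to geodesic spaces. We determine how much of it does. In a complete geodesic space with curvature bounded from below, for convex functions that are Lipschitz on bounded sets and with their step sizes, the residuals tend to zero and a Slater type condition gives finite termination. The iterates converge if the space is proper. In infinite dimensions convergence fails, and not only in the strong sense. We construct a smooth complete Hilbert manifold of non-negative curvature on which the iterates for a consistent problem stay in a totally geodesic hypersurface at distance at least one from the solution set. We also construct a bounded complete geodesic space of curvature at least one on which a Lipschitz convex function has no minimizer. Our main theorem shows that changing the algorithm does not help. No deterministic or randomized method that depends in a Borel way on the space and the function converges to a solution of every consistent problem on separable complete geodesic spaces of curvature at least one.

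**Keywords** Convex feasibility problem · Cyclic subgradient projection algorithm · Geodesic space · Alexandrov curvature · Hilbert manifold

**Mathematics Subject Classification** 90C25 · 53C23 · 58B20 · 03E15

## 1 Introduction

The convex feasibility problem (CFP, for short) asks for a common point of finitely many closed convex sets. When these are sublevel sets of convex functions, the basic method is the cyclic subgradient projection algorithm of Censor and Lent [1]. Its theory in Hilbert spaces needs no compactness. The iterates converge weakly to a solution [2], and although strong convergence can fail [3], a simple modification restores it [4].

Bento and Melo [5] extended the algorithm to Riemannian manifolds of non-negative curvature. Wang, Li and Yao [6] proved convergence, and finite termination under a Slater type condition, for any lower curvature bound. Later work treats linear convergence [7], complexity [8, 9] and other step sizes [10]. The convergence proofs in [5, 6] use the compactness of balls. At the end of [6], the authors express the expectation that their approach applies to geodesic spaces with curvature bounded from below, a class that contains all Hilbert spaces.

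Under an *upper* curvature bound, the Hilbert theory is known to persist. In complete CAT(0) spaces, continuous convex functions with bounded sublevel sets have minimizers, and alternating projections converge weakly [11, 12]. Weak convergence is also available in sufficiently small CAT(1) spaces [13]. Under a *lower* bound, Ohta and Pálfia [14] proved convergence of discrete gradient flows assuming local compactness or strong convexity. Naldi and Savaré [15] developed a weak convergence theory in Wasserstein spaces, which have non-negative curvature. A general positive answer also looks plausible by analogy: a lower curvature bound is a metric form of uniform smoothness, and uniformly smooth Banach spaces are reflexive.

The purpose of this paper is to settle the question raised in [6]. The conclusions of [6] about function values extend to all complete geodesic spaces with curvature bounded from below, and convergence extends to the proper ones (Theorem 3.1). This part is a direct adaptation of [6, 14]. The new results concern infinite dimensions.

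- On a smooth complete Hilbert manifold of non-negative curvature, the iterates can stay in a totally geodesic hypersurface at positive distance from the solution set (Theorem 4.1). A similar failure occurs in a bounded geodesic space, for every method and every notion of limit that commute with isometries (Theorem 6.2).
- A Lipschitz convex function on a bounded complete geodesic space of curvature at least one need not attain its infimum (Theorem 6.1).
- No Borel method that takes the space and the function as input converges to a solution of all consistent problems in separable spaces of this kind (Theorem 6.3). Under an upper curvature bound such a method exists (Remark 6.1).

Several ingredients have earlier sources. Slowly turning, weakly null sequences appear in the Hilbert space examples of Baillon [16] and Hundal [3]. Ellipsoids whose shortest axis is not attained were used by Grossman [17] to show that minimal geodesics may fail to exist. Our recursive construction is a kind of warped product; see [18]. Coding by ill-founded trees is a standard device of descriptive set theory [19].

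Section 2 collects preliminaries, and Sect. 3 presents the algorithm and the positive results. The Hilbert manifold is constructed in Sect. 4. Section 5 builds a family of geodesic spaces, from which the main theorems are derived in Sect. 6.

## 2 Notations and Preliminaries

Our reference for metric geometry is [20]. We put $\mathbb N:=\{1,2,\dots\}$. A *geodesic* in a metric space $(X,d)$ is a curve $\gamma:[0,1]\to X$ with $d(\gamma(t),\gamma(t'))=|t-t'|\,d(\gamma(0),\gamma(1))$. The space is *geodesic* if any two points are joined by a geodesic, and *proper* if its closed balls are compact. A function is *convex* if it is convex along every geodesic.

Let $M^2_\kappa$ be the model plane of curvature $\kappa$. Write $\tilde\angle_\kappa(p;x,x')$ for the angle at $p$ in the triangle of $M_\kappa^2$ with the same side lengths as $pxx'$. A metric or pseudometric space has *curvature $\ge\kappa$* if
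$$\tilde\angle_\kappa(p;x^1,x^2)+\tilde\angle_\kappa(p;x^2,x^3)+\tilde\angle_\kappa(p;x^3,x^1)\le 2\pi\tag{1}$$
whenever the three angles are defined. This condition passes to subsets and to smaller $\kappa$. By Toponogov's theorem, it holds on finite-dimensional complete Riemannian manifolds of sectional curvature at least $\kappa$.

In a geodesic space of curvature $\ge\kappa$, geodesics do not branch. Hence each interior subsegment of a geodesic is the only geodesic between its ends, which gives the following fact.

**Proposition 2.1** *Let $f$ be continuous on a geodesic space of curvature $\ge\kappa$. If any two points are joined by some geodesic along which $f$ is convex, then $f$ is convex.*

We shall use (1) in the following form.

**Lemma 2.1** *Let $X$ be a pseudometric space of curvature $\ge1$ and diameter at most $\pi/2$. For $x^0,\dots,x^3\in X$, there are unit vectors $e^0,\dots,e^3\in\mathbb R^3$ such that*
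$$\angle(e^0,e^k)=d(x^0,x^k),\qquad \angle(e^k,e^l)\ge d(x^k,x^l)\qquad(k,l=1,2,3).$$

*Proof* Any three points embed isometrically in the unit sphere, which settles the case where some $d(x^0,x^k)$ is zero. Otherwise, increase the three comparison angles at $x^0$, keeping each at most $\pi$, until their sum is $2\pi$. Draw three arcs from $e^0$ with these angles and with lengths $d(x^0,x^k)$. □

Put $\hbar(t):=(\tanh t)/t$ and $\hbar(0):=1$. Let $X$ be a complete geodesic space of curvature $\ge\kappa$, where $\kappa<0$. Let $f$ be convex and locally Lipschitz, and let $x\in X$. We recall two facts from [20, Chaps. 13 and 16].

- The concave function $-f$ has a gradient $v=\nabla_x(-f)$ in the tangent cone $T_x$. Its length is at most the local Lipschitz constant of $f$, and $f(x)-f(z)\le |v|\,d(x,z)\cos\angle(v,[xz])$ for every geodesic $[xz]$.
- There is a gradient exponential map $\operatorname{gexp}_x:T_x\to X$. The distance $d(\operatorname{gexp}_xu,z)$ is at most the third side of the hinge in $M^2_\kappa$ with sides $|u|$, $d(x,z)$ and angle $\angle(u,[xz])$.

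Both constructions are canonical, so they commute with isometries. On a Riemannian manifold, $\operatorname{gexp}$ agrees with $\exp$ along minimal geodesics. By [8], a hinge in $M^2_\kappa$ with sides $b,c$ and angle $\vartheta$ has squared third side at most $c^2+b^2/\hbar(\sqrt{|\kappa|}c)-2bc\cos\vartheta$. Combining these facts yields the basic inequality.

**Proposition 2.2** *Suppose that $v\ne0$, and let $x^+:=\operatorname{gexp}_x(tv/|v|)$ with $t>0$. Then $d(x,x^+)\le t$ and, for all $z\in X$,*
$$d^2(x^+,z)\le d^2(x,z)+\frac{t^2}{\hbar(\sqrt{|\kappa|}\,d(x,z))}-2t\,\frac{f(x)-f(z)}{|v|}.\tag{2}$$

## 3 Algorithm and Positive Results

In this section, $X$ is a complete geodesic space of curvature $\ge\kappa$, with $\kappa<0$. The functions $f_1,\dots,f_m:X\to\mathbb R$ are convex and Lipschitz on bounded sets. Put $f:=\max_if_i$. The CFP is to find a point of
$$Q:=\{x\in X:f(x)\le0\},$$
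and it is *consistent* if $Q\neq\emptyset$. Fix numbers $f_i^*\le0$ such that $C:=\{x:f_i(x)\le f_i^*\text{ for all }i\}$ is nonempty.

**Algorithm 3.1**

Step 1. Choose $x^0\in X$ and set $k:=0$.

Step 2. Stop if $x^k\in Q$. Otherwise let $i_k:=(k\bmod m)+1$.

Step 3. If $f_{i_k}(x^k)\le0$, set $t_k:=0$ and $x^{k+1}:=x^k$. Otherwise set
$$v^k:=\nabla_{x^k}(-f_{i_k}),\qquad t_k:=\alpha_k\frac{f_{i_k}(x^k)-f^*_{i_k}}{|v^k|},\qquad x^{k+1}:=\operatorname{gexp}_{x^k}\Big(t_k\frac{v^k}{|v^k|}\Big).$$

Step 4. Increase $k$ by one and return to Step 2.

Here $v^k\ne0$, because $x^k$ does not minimize $f_{i_k}$. A sequence that stops is continued as a constant. An *asymptotic center* of $\{x^k\}$ is a minimizer of $\limsup_k d(x^k,\cdot)$.

**Theorem 3.1** *Suppose that $d(x^0,z)\le r$ for some $z\in C$, and that*
$$0<\inf_k\alpha_k\le\sup_k\alpha_k<2\hbar(2\sqrt{|\kappa|}\,r).$$
*Then the following assertions hold.*

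*(i) The sequence $\{x^k\}$ is bounded, $\limsup_kf(x^k)\le0$, and every asymptotic center lies in $Q$.*

*(ii) If all $f_i^*<0$, the algorithm stops after finitely many iterations.*

*(iii) If all $f_i^*=0$ and $X$ is proper, then $\{x^k\}$ converges to a point of $Q$.*

*Proof* Let $\sigma:=2/\sup_k\alpha_k-1/\hbar(2\sqrt{|\kappa|}r)>0$. Since $\hbar$ is decreasing, (2) and induction give
$$d^2(x^{k+1},z')\le d^2(x^k,z')-\sigma t_k^2\quad\text{for all }z'\in C\text{ with }d(x^0,z')\le2r.\tag{3}$$
Thus $d(x^k,z)\le r$ and $\sum t_k^2\le r^2/\sigma$. Let $L$ be a common Lipschitz constant of the $f_i$ on the ball of radius $r+1$ about $z$.

(i) We have $f_{i_k}(x^k)\le Lt_k/\inf_k\alpha_k$ and $d(x^k,x^{k+1})\le t_k\to0$. The cyclic order then gives $\limsup_k f(x^k)\le0$. If $f_i(w)>0$, apply (2) to $f_i$ with $x=w$, $z=x^k$ and small $t$. This gives $\limsup_k d(w^+,x^k)<\limsup_k d(w,x^k)$, so $w$ is not an asymptotic center.

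(ii) Every nonzero $t_k$ is at least $\inf_k\alpha_k\cdot\min_i|f_i^*|/L$, so there are finitely many of them. Before the algorithm stops, one occurs in every $m$ consecutive iterations.

(iii) A cluster point $z'$ exists. It belongs to $Q=C$ by (i), and $d(x^0,z')\le2r$. By (3), the whole sequence converges to $z'$. □

## 4 Nonconvergence on a Hilbert Manifold

Our first example uses the algorithm exactly as in [5, 6], with $m=1$ and the ordinary exponential map.

**Theorem 4.1** *There exist a connected, complete, separable $C^\infty$ Hilbert manifold $M$ of non-negative sectional curvature, a closed totally geodesic hypersurface $N\subset M$, and a $1$-Lipschitz $C^\infty$ function $f$ on $M$ with the following properties.*

*(i) The function $f$ is convex along all Riemannian geodesics, minimal or not.*

*(ii) The set $Q=\{f\le0\}$ is nonempty, and $d(N,Q)\ge1$.*

*(iii) For every $x^0\in N$ and all $t_k>0$, the iterates $x^{k+1}=\exp_{x^k}\big(-t_k\operatorname{grad}f/\|\operatorname{grad}f\|\big)$ are well defined and stay in $N$.*

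*Proof* **The manifold.** In $H:=L^2(\mathbb R)$, let $p_k(t):=(2/\pi)^{1/4}e^{-(t-s_k)^2}$, where $s_k:=1+\frac12+\dots+\frac1k$. These unit vectors tend weakly to zero, and $\langle p_j,p_k\rangle=e^{-(s_j-s_k)^2/2}$. Put
$$\rho_k:=\langle p_k,p_{k+1}\rangle,\qquad h_1:=1,\qquad h_{k+1}:=\rho_k^4h_k,\qquad n_k:=p_k-\rho_k^{-2}p_{k+1}.$$
Then $\inf_k\rho_kh_k>0$, since $\sum k^{-2}<\infty$. Moreover,
$$\langle n_k,p_k\rangle=-(\rho_k^{-1}-1)<0,\qquad\langle n_k,p_j\rangle\le0\quad\text{for }j>k.\tag{4}$$

Take a smooth convex $\varphi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and has $\varphi(1)=1$. Define
$$\Phi(x):=\sum_k\varphi\Big(\frac{\langle x,p_k\rangle-\rho_kh_k}{(1-\rho_k)h_k}\Big).$$
The sum is locally finite, because $\langle x,p_k\rangle\to0$. Hence $\Phi$ is smooth and convex, with $\Phi(0)=0$. Let $\Psi(x,w):=\Phi(x)+w^2$ on $H\times\mathbb R$, and put
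$$M:=\{\Psi=1\},\qquad N:=M\cap\{w=0\}.$$
Since $\Psi$ is convex and $\Psi(0)=0$, the value $1$ is regular. Thus $M$ is a closed smooth hypersurface, and it is complete in the induced metric. Its second fundamental form is semidefinite, so the Gauss equation gives non-negative curvature.

The set $N$ is nonempty, because $\Phi(p_1)\ge1$. The paths $t\mapsto(tx,\pm\sqrt{1-\Phi(tx)})$ join each point of $M$ to one of $(0,\pm1)$, and each point of $N$ to both. So $M$ is connected. As the fixed point set of the isometry $w\mapsto-w$, the hypersurface $N$ is totally geodesic.

**The function.** Call $k$ *active* at $(x,w)\in M$ if $\langle x,p_k\rangle>\rho_kh_k$. On $M$ we have $\Phi\le1$, and hence $\langle x,p_{k+1}\rangle\le h_{k+1}$. Therefore
$$k\text{ active}\quad\Longrightarrow\quad\langle n_k,x\rangle>\delta_k:=(\rho_k-\rho_k^2)h_k>0.\tag{5}$$
Choose smooth convex functions $\chi_k$ with $\chi_k=0$ on $(-\infty,0]$ and $\chi_k'=1$ on $[\delta_k,\infty)$. Set
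$$F(x):=\sum_k\varepsilon_k\chi_k(\langle n_k,x\rangle),\qquad f(x,w):=F(x).$$
The numbers $\varepsilon_k>0$ are chosen recursively, so small that the derivatives of orders $1,\dots,k$ of the $k$th term are bounded by $2^{-k}$, and that
$$\varepsilon_k\|n_k\|\le2^{-k}\varepsilon_j(\rho_j^{-1}-1)\quad\text{for all }j<k.$$
Then $F$ is smooth, convex, non-negative and $1$-Lipschitz. If $j$ is active, (4) and (5) give
$$\langle\nabla F,p_j\rangle\le-\varepsilon_j(\rho_j^{-1}-1)+\sum_{k>j}\varepsilon_k\|n_k\|\le0.$$
As $\nabla\Phi$ is a non-negative combination of the active $p_j$, we obtain
$$\langle\nabla F,\nabla\Phi\rangle\le0\quad\text{on }M.\tag{6}$$

A Riemannian geodesic of $M$ satisfies $\ddot\gamma=-\mu\nabla\Psi$, where $\mu=\nabla^2\Psi(\dot\gamma,\dot\gamma)/\|\nabla\Psi\|^2\ge0$. By (6),
$$(f\circ\gamma)''=\nabla^2F(\dot\gamma,\dot\gamma)-\mu\langle\nabla F,\nabla\Phi\rangle\ge0.$$
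This proves (i).

The points $(0,\pm1)$ lie in $Q$. By (5), no index is active at a point of $Q$, so $|w|=1$ there. This proves (ii).

On $N$, convexity gives $\langle\nabla F,x\rangle\ge F(x)>0$ and $\langle\nabla\Phi,x\rangle\ge1$. If $\operatorname{grad}f$ vanished at a point of $N$, then $\nabla F$ would be a positive multiple of $\nabla\Phi$, contrary to (6). Finally, $f$ is invariant under $w\mapsto-w$, so $\operatorname{grad}f$ is tangent to $N$. This proves (iii). □

**Remark 4.1** This differs from the failure of strong convergence in [3]. In a Hilbert space, a closed hyperplane containing the iterates also contains their weak limit, and so it meets $Q$. Note, however, that no geodesic of $M$ joins $(0,1)$ to $(0,-1)$, since it would lie in $Q$. The spaces constructed next are geodesic.

## 5 A Family of Geodesic Spaces

Fix $\bar c\in(1,3/2]$ and numbers $1=c_0<c_1<c_2<\dots<\bar c$. Write points of $\ell^2\times\ell^2(\mathbb R^3)$ as $P=(y,\xi)$, and let $A(y,\xi):=((c_iy_i)_{i\ge1},\xi)$. Consider the ellipsoid
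$$E:=\{P:\langle AP,P\rangle=1\}$$
with its intrinsic distance $d_E$. In this section, dots denote derivatives and primes do not.

**Lemma 5.1** *(i) The space $(E,\frac12d_E)$ has curvature $\ge1$, and $\|P-P'\|\le d_E(P,P')\le2\|P-P'\|$.*

*(ii) Let $P=(y,\xi)$ and $P'=(y',\xi')$ in $E$ satisfy $\langle AP,P'\rangle\ge0$. Then $d_E(P,P')\le\pi/2$, and the two points are joined by a $C^2$ geodesic with $\ddot P(t)=-\mu(t)AP(t)$, where $\mu\ge0$. It has the form*
$$y_i(t)=\beta_i(t)y_i+\beta_i'(t)y_i',\qquad\xi_j(t)=\beta_0(t)\xi_j+\beta_0'(t)\xi_j',\tag{7}$$
*where $1-t\le\beta_0\le\beta_1\le\cdots$ and $t\le\beta_0'\le\beta_1'\le\cdots$.*

*Proof* The map $A^{-1/2}$ takes the unit sphere onto $E$ and does not increase lengths. So $d_E(P,P')$ is at most the angle between $A^{1/2}P$ and $A^{1/2}P'$. This gives both upper bounds on $d_E$, and the lower bound is clear.

Let $E_n$ be the finite-dimensional ellipsoid on which $y_i=0$ and $\xi_i=0$ for $i>n$. Let $\pi_n$ denote truncation followed by radial normalization. Applied to a $C^1$ path in $E$, the maps $\pi_n$ give paths that converge to it in $C^1$. Since also $d_E\le d_{E_n}$ on $E_n$,
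$$l_n:=d_{E_n}(\pi_nP,\pi_nP')\to d_E(P,P').$$
The second fundamental form of $E_n$ is $\langle A\cdot,\cdot\rangle/\|AP\|$, and $1\le\|AP\|^2\le\bar c$. Its sectional curvatures therefore lie in $[1/\bar c,\bar c^2]$, and in particular exceed $1/4$. Passing to the limit in (1) proves (i).

For (ii), take minimal geodesics $P_n$ of $E_n$ from $\pi_nP$ to $\pi_nP'$. They satisfy
$$\ddot P_n=-\mu_nAP_n,\qquad\mu_n=\langle A\dot P_n,\dot P_n\rangle/\|AP_n\|^2,$$
and $0\le\bar c\mu_n\le\bar c^2l_n^2\le6$ for large $n$.

Consider any continuous $\mu$ with $0\le\bar c\mu\le6$. Let $Gu$ be the solution of $-\ddot z=\mu u$ with $z(0)=z(1)=0$. The operator $G$ is positive, and $\|\bar cG\|\le6/8$ in the supremum norm. Hence every solution of $\ddot u=-c_i\mu u$ equals $\beta_iu(0)+\beta_i'u(1)$, where
$$\beta_i:=\sum_{k\ge0}(c_iG)^k(1-t),\qquad\beta_i':=\sum_{k\ge0}(c_iG)^kt.$$
These functions are at most $4$ and have the stated monotonicity.

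Applying this to $\mu_n$, we see that the coordinates of $P_n(t)$ and $\ddot P_n(t)$, and hence those of $\dot P_n(t)$, are dominated by a fixed square summable sequence. By the Arzelà–Ascoli theorem, a subsequence of $P_n$ converges in $C^1$. By the differential equation, it converges in $C^2$. The limit is the required geodesic. □

Define the closed convex cone $K$ and the set $\Lambda$ of *labels* by
$$K:=\{y\in\ell^2:0\le y_i\le2y_{i+1}\text{ for all }i\},$$
$$\Lambda:=\Big\{(y,a)\in K\times\ell^2:\ a\ge0,\ \sum c_iy_i^2+\sum a_j^2=1\Big\}.$$
For labels $\lambda=(y,a)$, $\lambda'=(y',a')$ and $\theta\in[0,\pi]^{\mathbb N}$, put
$$D(\lambda,\lambda';\theta):=d_E\big((y,(a_je_j)_j),\,(y',(a_j'e_j')_j)\big),$$
where $e_j,e_j'\in\mathbb R^3$ are unit vectors at angle $\theta_j$. By rotational symmetry, their choice does not matter. Write $e(\phi):=(\cos\phi,\sin\phi,0)$.

**Lemma 5.2** *The function $D$ is nondecreasing in $\theta$, and it is at most $\pi/2$ if all $\theta_j\le\pi/2$. Moreover,*
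$$|D(\lambda,\lambda';\theta)-D(\lambda,\lambda';\theta')|\le\sup_j|\theta_j-\theta_j'|,\tag{8}$$
$$D(\lambda,\lambda';\theta)\le2\|\lambda-\lambda'\|+\Big(\sum_j(a_j'\theta_j)^2\Big)^{1/2},\tag{9}$$
$$D(\lambda,\lambda';\theta)^2\ge\|\lambda-\lambda'\|^2+4\sum_ja_ja_j'\sin^2(\theta_j/2).\tag{10}$$

*Proof* For $q\in[0,1]$, the map $u\mapsto|u|\,e(q\angle(u,e(0)))$ on $\mathbb R^3$ preserves norms and is $1$-Lipschitz. Applying such maps to the blocks $\xi_j$ proves monotonicity. Rotating the blocks of the second point gives a path in $E$ of length $(\sum a_j'^2(\theta_j-\theta_j')^2)^{1/2}$. With Lemma 5.1, this proves (8) and (9). The right side of (10) is the squared ambient distance. The bound $\pi/2$ follows from Lemma 5.1(ii). □

Let $\mathbb S$ be the set of finite sequences of positive integers, called *nodes*, including the empty sequence $\varnothing$. Let $Y$ be the set of all maps $x:\mathbb S\to\Lambda$. We write $x(\varnothing)=(y(x),a(x))$ for the root label. The *subtree* $x_s\in Y$ is defined by $x_s(s'):=x(ss')$. Set $d_0:=0$ and
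$$d_{n+1}(x,x'):=\tfrac12D\big(x(\varnothing),x'(\varnothing);(d_n(x_j,x_j'))_j\big).$$
By Lemma 5.2, $d_n\le\pi/4$, and $d_n$ converges uniformly to a function $d$ satisfying
$$d(x,x')=\tfrac12D\big(x(\varnothing),x'(\varnothing);(d(x_j,x_j'))_j\big).\tag{11}$$

**Lemma 5.3** *The function $d$ is a pseudometric of curvature $\ge1$.*

*Proof* It suffices to prove this for each $d_n$, by induction. Symmetry and vanishing on the diagonal are clear. Given three points of $Y$, realize the $d_n$-distances between their $j$th subtrees as angles between three unit vectors, for each $j$. Together with the root labels, this gives three points of $(E,\frac12d_E)$ whose distances are the values of $d_{n+1}$. The triangle inequality follows.

Given four points $x^0,\dots,x^3$, use Lemma 2.1 for each $j$ instead. By the monotonicity of $D$, we obtain $P^0,\dots,P^3\in E$ with
$$\tfrac12d_E(P^0,P^k)=d_{n+1}(x^0,x^k),\qquad\tfrac12d_E(P^k,P^l)\ge d_{n+1}(x^k,x^l).$$
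A comparison angle increases with the opposite side, so (1) follows from Lemma 5.1(i). □

We next define curves $\gamma_{xx'}$ for all pairs $x,x'\in Y$. Let $(y,a)$ and $(y',a')$ be the root labels, and put $\theta_j:=d(x_j,x_j')$. Fix a geodesic $P(t)=(y(t),\xi(t))$ as in Lemma 5.1(ii), from $(y,(a_je(0))_j)$ to $(y',(a_j'e(\theta_j))_j)$. By (7) and the monotonicity of $\beta_i,\beta_i'$, we have $y(t)\in K$. Also by (7), we can write
$$\xi_j(t)=a_j(t)\,e(\tau_j(t)\theta_j),\qquad a_j(t)\ge0,\quad\tau_j(t)\in[0,1],\quad\tau_j(0)=0,\quad\tau_j(1)=1.$$
Where $\tau_j(t)$ is not determined, choose it arbitrarily. Define
$$\gamma_{xx'}(t)(\varnothing):=(y(t),a(t)),\qquad\big(\gamma_{xx'}(t)\big)_j:=\gamma_{x_jx_j'}(\tau_j(t)).\tag{12}$$
This determines all labels, by induction on the length of the node. Clearly $\gamma_{xx'}(0)=x$ and $\gamma_{xx'}(1)=x'$.

**Lemma 5.4** *Each $\gamma_{xx'}$ is a geodesic.*

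*Proof* Let $\eta\in[0,\pi/4]$ be the supremum of $d(\gamma_{xx'}(t),\gamma_{xx'}(t'))-|t-t'|\,d(x,x')$ over all $x,x',t,t'$. The $j$th subtrees of $\gamma_{xx'}(t)$ and $\gamma_{xx'}(t')$ are at distance at most $|\tau_j(t)-\tau_j(t')|\theta_j+\eta$. By (11), monotonicity and (8),
$$d(\gamma_{xx'}(t),\gamma_{xx'}(t'))\le\tfrac12d_E(P(t),P(t'))+\tfrac\eta2=|t-t'|\,d(x,x')+\tfrac\eta2.$$
Thus $\eta=0$, and the triangle inequality gives the required equality. □

We now introduce the convex function. Let $q_i:=c_{i+1}/(c_{i+1}-c_i)>1$, so that
$$q_ic_i=(q_i-1)c_{i+1}.\tag{13}$$
Put $F_i(y):=y_i^{q_i}/y_{i+1}^{q_i-1}$ on $K$, with $0/0:=0$. Each $F_i$ is Lipschitz, because $y_i\le2y_{i+1}$. Choose $\omega_i>0$ such that $\omega_iF_i$ is $2^{-i}$-Lipschitz, and set
$$F:=\sum_i\omega_iF_i,\qquad f(x):=F(y(x)).$$
Then $F\ge0$, and $F(y)=0$ only for $y=0$. On the other hand, let $y^{(k)}:=(0,\dots,0,1,\frac12,\frac14,\dots)\in K$, with the entry $1$ in place $k$. Only the terms with $i\ge k$ contribute to $F(y^{(k)})$, so
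$$F(y^{(k)})\to0.\tag{14}$$

**Lemma 5.5** *The function $f$ is $2$-Lipschitz and is convex along each $\gamma_{xx'}$.*

*Proof* The first assertion follows from (10) and (11). For the second, let $g(t):=F_i(y(t))$. By (7), either $y_i(t)\equiv0$, or both $y_i(t)$ and $y_{i+1}(t)$ are positive on $(0,1)$. In the latter case,
$$\frac{\ddot g}{g}=q_i\frac{\ddot y_i}{y_i}-(q_i-1)\frac{\ddot y_{i+1}}{y_{i+1}}+q_i(q_i-1)\Big(\frac{\dot y_i}{y_i}-\frac{\dot y_{i+1}}{y_{i+1}}\Big)^2.$$
Since $\ddot y_i=-\mu c_iy_i$, the first two terms cancel by (13). Hence $g$ is convex. □

A *tree* is a set $T\subseteq\mathbb S$ that contains $\varnothing$ and all initial segments of its members. An *infinite branch* of $T$ is an infinite sequence whose finite initial segments all lie in $T$. Let $X_T$ consist of those $x\in Y$ for which, for all $s\in\mathbb S$ and $j\in\mathbb N$,
$$a_j(x_s)\,f(x_{sj})\le y_1(x_s),\qquad\text{and}\qquad a_j(x_s)=0\ \text{ if }sj\notin T.\tag{15}$$
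Points at distance zero are identified.

Fix a countable dense set $K_0\subset K\setminus\{0\}$. Let $\Lambda_0$ be the set of labels proportional to some $(y,a)$ with $y\in K_0$ and with $a$ rational and finitely supported. Fix $\lambda^\circ=(y^\circ,0)\in\Lambda_0$. The point $z_1$ whose labels all equal $\lambda^\circ$ belongs to every $X_T$.

**Proposition 5.1** *For every tree $T$, the space $X_T$ is complete and geodesic, with curvature $\ge1$ and diameter at most $\pi/4$. The function $f$ is convex on $X_T$, and it has a zero in $X_T$ if and only if $T$ has an infinite branch.*

*Proof* **Geodesics.** Let $x,x'\in X_T$. We show that $\gamma(t):=\gamma_{xx'}(t)$ satisfies (15). In view of (12), the same argument applies at every node, so we consider the root. The second condition follows from (7).

For the first, put $b:=\beta_0(t)a_j$, $b':=\beta_0'(t)a_j'$ and $\tau:=\tau_j(t)$. Then $a_j(t)e(\tau\theta_j)=b\,e(0)+b'e(\theta_j)$. If $\theta_j>0$, the concavity of the sine gives
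$$b=a_j(t)\frac{\sin((1-\tau)\theta_j)}{\sin\theta_j}\ge(1-\tau)a_j(t),\qquad b'=a_j(t)\frac{\sin(\tau\theta_j)}{\sin\theta_j}\ge\tau a_j(t).$$
Since $f\ge0$, Lemma 5.5 yields
$$a_j(t)f(\gamma(t)_j)\le bf(x_j)+b'f(x_j').$$
This also holds if $\theta_j=0$, because then $a_j(t)=b+b'$ and the three values of $f$ coincide. By (15) and (7), the right side is at most
$$\beta_0y_1+\beta_0'y_1'\le\beta_1y_1+\beta_1'y_1'=y_1(t).$$
Thus $X_T$ is geodesic. It has curvature $\ge1$ by Lemma 5.3, and $f$ is convex by Proposition 2.1.

**Completeness.** Let $\{x^k\}$ be a Cauchy sequence in $X_T$. We define a point $x$ and a set of *live* nodes recursively, so that $\{x^k_s\}$ is Cauchy for each live $s$. The root is live. If $s$ is live, the labels $x^k(s)$ converge by (10), and we let $x(s)=(y,a)$ be their limit. Declare $sj$ live if $a_j>0$; then $\{x^k_{sj}\}$ is Cauchy, again by (10). Give all other nodes the label $\lambda^\circ$.

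The conditions (15) hold for $x$. Indeed, they are trivial where $a_j(x_s)=0$, and they pass to the limit elsewhere. Let $\eta$ be the supremum of $\limsup_kd(x^k_s,x_s)$ over the live nodes. By (9), (11) and dominated convergence, $\eta\le\eta/2$. Hence $x^k\to x$.

**Zeros.** Suppose that $x\in X_T$ and $f(x_s)=0$. Then $y(x_s)=0$, so $a_j(x_s)>0$ for some $j$. By (15), $sj\in T$ and $f(x_{sj})=0$. Thus a zero of $f$ produces an infinite branch.

Conversely, let $(j_1,j_2,\dots)$ be an infinite branch. For each $n\ge0$, label the node $(j_1,\dots,j_n)$ by $(0,a)$, where $a$ is the $j_{n+1}$th coordinate vector. Label all other nodes by $\lambda^\circ$. This point satisfies (15) and is a zero of $f$. □

Let $\mathcal D=\{z_1,z_2,\dots\}$ be the countable set of points of $Y$ whose labels lie in $\Lambda_0$, with all but finitely many equal to $\lambda^\circ$.

**Lemma 5.6** *For every tree $T$, the points of $\mathcal D$ that satisfy (15) are dense in $X_T$.*

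*Proof* We prove the following by induction on $n\ge0$, for all trees at once. Given $x\in X_T$ and $\eta>0$, there is $x'\in\mathcal D$ satisfying (15) such that
$$d(x,x')\le2^{-n}+\eta,\qquad f(x')\le f(x)+\eta.$$
For $n=0$, use (14) to choose a root label $(y,0)\in\Lambda_0$ with $F(y)\le\eta$, and put $\lambda^\circ$ elsewhere.

For the inductive step, let $\lambda=(y,a)$ be the root label of $x$. There are labels $\lambda'=(y',a')\in\Lambda_0$ arbitrarily close to $\lambda$ such that $a_j'=0$ whenever $a_j=0$, and $a_j'f(x_j)<y_1'$ for all $j$. To obtain one, add a small positive multiple of $y^{(1)}$ to $y$, approximate the result in $K_0$, approximate $a$ from below, and normalize.

For the finitely many $j$ with $a_j'>0$, apply the inductive hypothesis to $x_j$ and the tree $\{s:js\in T\}$, with a small tolerance $\eta'$. Use the resulting points as the subtrees $x_j'$, and use $z_1$ for the other subtrees. For small $\eta'$, the point $x'$ satisfies (15). By (9) and (11),
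$$d(x,x')\le\|\lambda-\lambda'\|+\tfrac12(2^{-n}+\eta').$$
Also $f(x')\le f(x)+\|\lambda-\lambda'\|$. This completes the induction. □

## 6 Nonconvergence in Geodesic Spaces

The smallest tree already shows that a lower curvature bound, unlike uniform smoothness in Banach spaces, gives no substitute for weak compactness.

**Theorem 6.1** *There exist a bounded, separable, complete geodesic space of curvature $\ge1$ and a Lipschitz convex function on it that does not attain its infimum.*

*Proof* Take $X_{\{\varnothing\}}$. By Proposition 5.1, $f>0$ on this space, and by (14) its infimum is zero. Separability follows from Lemma 5.6. □

Up to scaling, this space is the subset $\{y\in K:\sum c_iy_i^2=1\}$ of an ellipsoid with sectional curvatures in $[1/\bar c,\bar c^2]$, where $\bar c$ may be arbitrarily close to $1$.

The largest tree shows that Theorem 3.1(iii) has no isometry-invariant weak version.

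**Theorem 6.2** *There exist a bounded, separable, complete geodesic space $X$ of curvature $\ge1$, a Lipschitz convex function $f$ with $Q=\{f\le0\}\ne\emptyset$, and a group $\Gamma$ of isometries preserving $f$, such that the fixed point set $X^\Gamma$ is nonempty and $d(X^\Gamma,Q)\ge1/2$. For every $x^0\in X^\Gamma$ and all step sizes, the iterates of Algorithm 3.1 stay in $X^\Gamma$.*

*Proof* Take $X:=X_{\mathbb S}$. Then $Q\ne\emptyset$ by Proposition 5.1. Let the permutations of $\mathbb N$ act by permuting the pairs $(a_j(x),x_j)$. This action preserves $d$, $f$ and (15), and it fixes $z_1$.

At a fixed point all $a_j(x)$ are equal, so $a(x)=0$. At a point of $Q$ we have $\|a(x)\|=1$. The distance bound now follows from (10) and (11). The last assertion holds because gradients and gradient exponential maps commute with isometries. □

Any rule that commutes with isometries and assigns a single point to $(X,f,x^0)$, or to the sequence of iterates, must also produce a point of $X^\Gamma$. This covers unique asymptotic centers, $\Delta$-limits and unique barycenters, whenever they exist.

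It remains to exclude methods that break symmetry. An *instance* is a triple $(Z,g,\{\zeta_n\})$, where $Z$ is a complete metric space, $g:Z\to\mathbb R$ is continuous, and $\{\zeta_n\}$ is a dense sequence. The instance is determined up to isometry by its *code*
$$\big((d(\zeta_n,\zeta_l))_{n,l},\ (g(\zeta_n))_n\big)\in\mathcal C:=\mathbb R^{\mathbb N\times\mathbb N}\times\mathbb R^{\mathbb N}.$$

**Definition 6.1** A *method* is a sequence of Borel maps $N_k:\mathcal C\times[0,1]\to\mathbb N$. Its $k$th iterate is $\zeta_{N_k}$, where $N_k$ is evaluated at the code and at a uniformly distributed random seed.

A method may inspect the whole space and the whole function at every step. Requiring the iterates to lie in the dense sequence loses nothing: an iterate whose distances to the $\zeta_n$ are Borel functions of the code and the seed can be replaced by the first $\zeta_n$ within $2^{-k}$ of it. The following is our main result.

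**Theorem 6.3** *Let $\mathcal I$ be the class of instances in which $Z$ is a geodesic space of curvature $\ge1$ and diameter at most $\pi/4$, and $g$ is convex and $2$-Lipschitz with $\{g\le0\}\ne\emptyset$.*

*(i) For every countable family of methods, there is one instance in $\mathcal I$ on which each of them converges to a point of $\{g\le0\}$ with probability zero.*

*(ii) No Borel map $\mathcal C\to\mathbb R^{\mathbb N}$ assigns to the code of every instance in $\mathcal I$ the sequence $(d(x,\zeta_n))_n$ for some $x\in\{g\le0\}$.*

*Proof* The trees form a closed subset of the Cantor space $\{0,1\}^{\mathbb S}$. The set $\mathrm{IF}$ of trees with an infinite branch is complete analytic, and therefore not Borel [19, Theorem 27.1].

For a tree $T$, put $z_n^T:=z_n$ if $z_n$ satisfies (15), and $z_n^T:=z_1$ otherwise. By Lemma 5.6, $(X_T,f,\{z_n^T\})$ is an instance. By Proposition 5.1, it belongs to $\mathcal I$ exactly when $T\in\mathrm{IF}$. Whether $z_n$ satisfies (15) depends on the membership in $T$ of only finitely many nodes. Hence the code of this instance is a continuous function of $T$.

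Fix a method. Let $B$ be the set of pairs $(T,u)$ for which its iterates on this instance, with seed $u$, form a Cauchy sequence along which $f$ tends to zero. Both conditions are countable combinations of Borel conditions, so $B$ is Borel. Since $X_T$ is complete and $f$ is continuous and non-negative, $(T,u)\in B$ exactly when the iterates converge to a solution.

The Lebesgue measure of the section $\{u:(T,u)\in B\}$ is a Borel function of $T$ [19, Theorem 17.25]. So the trees for which the method succeeds with positive probability form a Borel subset of $\mathrm{IF}$. The union of these sets over countably many methods is again a Borel subset of $\mathrm{IF}$. It must omit some $T\in\mathrm{IF}$, and this proves (i).

If a map $R=(R_n)$ as in (ii) existed, let $N_k$ be the least $n$ with $R_n<2^{-k}$, or $1$ if there is none. This method would converge to a solution on every instance of $\mathcal I$, contrary to (i). □

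Part (ii) rules out weak convergence as well, for any notion of weak limit that can be recovered from the data in a Borel way.

**Remark 6.1** The absence of an upper curvature bound is essential in Theorem 6.3. Let $Z$ be CAT($\bar\kappa$) with $\bar\kappa>0$ given, let $g$ be convex, and suppose that $\{g\le0\}\ne\emptyset$. The open ball $B_n$ of radius $\pi/(8\sqrt{\bar\kappa})$ about $\zeta_n$ is convex, and $d^2(\cdot,\zeta_n)$ is strongly convex on it [21]. Take the least $n$ with $\inf_{B_n}g\le0$. The sets $U_k:=B_n\cap\{g<1/k\}$ are nonempty, open, convex and nested. Let $N_k$ be the least $l$ such that $\zeta_l\in U_k$ and $d(\zeta_l,\zeta_n)<d(U_k,\zeta_n)+1/k$. These choices are Borel. Strong convexity shows that $\{\zeta_{N_k}\}$ is Cauchy, and its limit is a solution.

## 7 Conclusions

We have answered the question about geodesic spaces raised in [6]. For convex functions that are Lipschitz on bounded sets, a lower curvature bound suffices for vanishing residuals, for finite termination under a Slater type condition, and for convergence in proper spaces. In infinite dimensions it guarantees neither the existence of minimizers nor convergence in any isometry-invariant sense, and no Borel method solves all consistent problems.

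In Theorem 6.3 the space is part of the input. We do not know whether every fixed separable complete geodesic space with curvature bounded from below admits its own Borel method, converging for all consistent problems with Lipschitz convex functions on that space.

## References

1. Censor, Y., Lent, A.: Cyclic subgradient projections. Math. Program. **24**, 233–235 (1982)
2. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
3. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
4. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
5. Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds. J. Optim. Theory Appl. **152**, 773–785 (2012)
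6. Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures. J. Optim. Theory Appl. **164**, 202–217 (2015)
7. Wang, X.M., Li, C., Wang, J.H., Yao, J.C.: Linear convergence of subgradient algorithm for convex feasibility on Riemannian manifolds. SIAM J. Optim. **25**, 2334–2358 (2015)
8. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: Conference on Learning Theory, pp. 1617–1638 (2016)
9. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
10. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature. arXiv:2605.24780 (2026)
11. Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter, Berlin (2014)
12. Bačák, M., Searston, I., Sims, B.: Alternating projections in CAT(0) spaces. J. Math. Anal. Appl. **385**, 599–607 (2012)
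13. Espínola, R., Fernández-León, A.: CAT(k)-spaces, weak convergence and fixed points. J. Math. Anal. Appl. **353**, 410–427 (2009)
14. Ohta, S., Pálfia, M.: Discrete-time gradient flows and law of large numbers in Alexandrov spaces. Calc. Var. Partial Differ. Equ. **54**, 1591–1610 (2015)
15. Naldi, E., Savaré, G.: Weak topology and Opial property in Wasserstein spaces, with applications to gradient flows and proximal point algorithms of geodesically convex functionals. Rend. Lincei Mat. Appl. **32**, 725–750 (2021)
16. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
17. Grossman, N.: Hilbert manifolds without epiconjugate points. Proc. Am. Math. Soc. **16**, 1365–1371 (1965)
18. Alexander, S.B., Bishop, R.L.: Curvature bounds for warped products of metric spaces. Geom. Funct. Anal. **14**, 1143–1181 (2004)
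19. Kechris, A.S.: Classical Descriptive Set Theory. Springer, New York (1995)
20. Alexander, S., Kapovitch, V., Petrunin, A.: Alexandrov Geometry: Foundations. Graduate Studies in Mathematics, vol. 236. American Mathematical Society, Providence (2024)
21. Ohta, S.: Convexities of metric spaces. Geom. Dedicata **125**, 225–250 (2007)
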